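# How Long Do Expected Opinions Reflect Two Communities on a Sparse Random Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study expected opinions in the gossip model on a symmetric two-community stochastic block model. The ratio of the link probabilities is fixed, and the mean degree $d$ tends to infinity and is $O(\log n)$. Initial opinions are a community bias plus independent bounded, symmetric, log-concave noise. We find an explicit time window with a zero–one property. Inside the window, comparing an expected opinion with the network average identifies the community of almost every agent. Outside it, this comparison is asymptotically no better than guessing, at all but a vanishing fraction of the times in any bounded interval. If the bias is exponentially small in $d$, the failure holds at every fixed time strictly outside the window. The window is closed by rare agents of low degree, an effect that is absent from the averaged graph. For unbiased initial opinions, we obtain the exact degree at which a window first appears.

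## I. Introduction

Repeated averaging eventually removes disagreement, so the effect of communities on opinions has to be sought in a transient phase. Xing and Johansson [1] described this phase for the expected opinions of the gossip model on a weighted complete graph. They chose this graph because it is the expectation of a stochastic block model (SBM). When opinions are measured from their average and stubborn agents are absent, the two communities in their model stay on opposite sides forever once they have separated.

A sampled network can behave differently. Agents with few neighbors keep their initial opinions for a long time and act like weak stubborn agents. Such agents are exponentially rare, but the gap between the communities also decays exponentially. This paper determines when each of the two effects controls the opinion of a typical agent.

### A. Related Work

The analysis of [1] is extended to realized opinions on the same weighted graph in [2]. In [3], transient opinions are used to recover the communities of an SBM with degree $\omega(\log n)$ and a diverging ratio of link probabilities. Becchetti et al. study synchronous averaging in [4] and gossip in [5]. The closest result to ours is [5, Theorem 3.1]. It shows that most expected opinions reflect the communities during some time window, for almost regular graphs with a sparse cut and a gap between the second and third eigenvalues. These results give sufficient conditions and do not locate the end of the transient phase.

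Deng, Ling and Strohmer [6] separate the second and third Laplacian eigenvalues of an SBM of logarithmic degree, under a condition on the minimum degree. The rank-two model reduction in [7] likewise needs a large third eigenvalue. We assume no such separation. Rare local structures are known to govern the spectral edges of sparse random graphs [8]–[10]. Our problem requires the size and sign of the resulting modes at typical agents, far from where the modes are localized.

### B. Contribution

We consider diverging mean degree $d=O(\log n)$ and the random initial opinions of Assumption 1.

Theorem 1 gives both endpoints of the window in which the signs of the expected opinions match the communities. It also shows that the correlation vanishes outside the window. This converse holds for most times in general, and for every fixed time if the initial bias is exponentially small. For unbiased initial opinions, a window exists already at half the degree required by the eigenvalue separation condition of [6].

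Theorem 2 gives a reduced model with two modes. It holds for all bounded initial opinions at once, including on disconnected graphs.

### C. Outline

Section II formulates the problem and Section III states the results. Section IV contains the proofs, and Section V evaluates the window in an example.

**Notation.** Norms and inner products are averaged over the $n$ agents:
$$\|v\|_p=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad \langle u,v\rangle=\frac1n\sum_iu_iv_i .$$
The all-one vector is $\mathbf 1$ and the canonical basis is $e_1,\dots,e_n$. We write $i\sim j$ for adjacent agents. "Whp" means with probability tending to one as $n\to\infty$.

## II. Problem Formulation

Let $\mathcal G$ be a graph with $n$ agents, $m$ edges, degrees $d_i$, adjacency matrix $A$ and Laplacian $L=\operatorname{diag}(d_i)-A$. At each step a uniformly random edge is selected, and its two endpoints adopt the average of their opinions. Let $X(k)$ be the opinion vector after $k$ steps.

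**Assumption 1.** Fix $\lambda\in(0,1)$ and put $\nu=1-\lambda$.

(i) The labels $\sigma_i\in\{-1,1\}$ are independent and uniform. Given the labels, edges appear independently with probabilities $(1+\lambda\sigma_i\sigma_j)d/n$. Here $d\to\infty$ and $d/\log n\to\alpha\in[0,\infty)$.

(ii) $X(0)=b\sigma+g$, where $b=b(n)\in[0,1]$. The $g_i$ are i.i.d., independent of $(\mathcal G,\sigma)$, with a fixed symmetric log-concave density supported in $[-1,1]$.

(iii) $\theta_n:=-d^{-1}\log\max\{b,n^{-1/2}\}$ tends to a limit $\theta\in[0,\infty]$.

**Remark 1.** A constant bias $b>0$ gives $\theta=0$. The case $b=1$ with uniform noise is, up to scale, the initial condition simulated in [1]. Unbiased opinions give $\theta=1/(2\alpha)$, which is the largest possible value.

We measure time in units of $2m$ steps and subtract the average opinion $\bar X=\langle\mathbf 1,X(0)\rangle$. The centered expected opinions are
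$$y(t)=\mathbb E\{X(\lfloor 2mt\rfloor)\mid\mathcal G,X(0)\}-\bar X\mathbf 1=\Big(I_n-\frac L{2m}\Big)^{\lfloor 2mt\rfloor}(X(0)-\bar X\mathbf 1).$$
Their agreement with the communities is
$$\Pi(t)=\Big|\frac1n\sum_i\sigma_i\operatorname{sgn}y_i(t)\Big| .$$
It is close to one when almost all agents side with their community, and close to zero for random guessing.

**Problem.** Determine the limit of $\Pi(t)$ as a function of $t$, $\lambda$, $\alpha$ and $\theta$.

## III. Main Results

Let $I(\kappa)=1-\kappa+\kappa\log\kappa$ for $\kappa\in[0,1]$, and $I(\kappa)=0$ for $\kappa>1$. Let $\kappa_n$ be the least $\kappa\ge0$ with $I(\kappa)\le(\log n)/d$. The minimum degree is approximately $\kappa_nd$. Define
$$\Phi(t)=\min_{\kappa_n\le\kappa\le1}\{I(\kappa)+\kappa t\}=\int_0^t\max\{e^{-s},\kappa_n\}\,ds .$$
The minimum is attained at $\kappa=\Phi'(t)$. Denote the limits of $\kappa_n$ and $\Phi$ by $\kappa_*$ and $\Phi_*$. Then $\kappa_*<1$, and $\Phi_*(t)=1-e^{-t}$ if $\alpha\le1$. Put
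$$\mathcal W=\{t>0:\theta+\nu t<\Phi_*(t)\},\qquad \mathcal O=\{t>0:\theta+\nu t>\Phi_*(t)\}.$$
The function $\Phi_*(t)-\nu t$ is concave. It is constant on an interval only if $\kappa_*=\nu$, and the constant is then $1/\alpha>\theta$. Hence $\mathcal W$ is an interval, and $\mathcal W\cup\mathcal O$ omits at most two positive times.

The first result concerns the signs of the expected opinions.

**Theorem 1.** Under Assumption 1, the following limits hold in probability.

(i) For every compact interval $\mathcal J\subset\mathcal W$, $\ \inf_{t\in\mathcal J}\Pi(t)\to1$.

(ii) For every compact interval $\mathcal J\subset\mathcal O$, $\ \int_{\mathcal J}\Pi(t)\,dt\to0$. If $\theta>0$, then $\Pi(t)\to0$ for every $t\in\mathcal O$.

**Remark 2.** The community gap has size about $e^{-d(\theta+\nu t)}$. It competes with $e^{-d\Phi(t)}$, which is the size of $n^{-1}\sum_ie^{-td_i}$ on the exponential scale. On the averaged graph of [1] all degrees are equal. This replaces $\Phi(t)$ by $t$ and gives the window $(\theta/\lambda,\infty)$.

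**Example 1 (polarized start).** If $b>0$ is constant, then $\mathcal W=(0,t_+)$. For $\alpha\le1$, the lifetime $t_+$ is the positive root of
$$1-e^{-t}=(1-\lambda)t .$$
Thus the polarization ends after each edge has been used $2t_+$ times on average, however slowly $d$ grows. In general, $t_+$ is finite exactly when $\kappa_*<\nu$, that is, when $\alpha I(\nu)<1$. This includes connected networks, since $I(\nu)<1$.

**Example 2 (unbiased start).** Let $b=0$ and $\alpha>0$. The supremum of $\Phi_*(t)-\nu t$ is $I(\nu)$ if $\kappa_*\le\nu$, and is infinite otherwise. Therefore:

- If $\alpha I(\nu)\le1/2$, the window is empty.
- If $1/2<\alpha I(\nu)<1$, the communities emerge at one finite time and disappear at a later one.
- If $\alpha I(\nu)\ge1$, the window is unbounded.

The inequality $\alpha I(\nu)>1$ is the eigenvalue separation condition (A1) of [6]. In the middle regime that condition fails, yet the transient opinions reveal almost all labels.

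The second result concerns the values of the opinions. It is stated for
$$Q_t=e^{-tL}-\mathbf 1\mathbf 1^T/n ,$$
because $y(t)$ is very close to $Q_tX(0)$; see (4) below.

**Theorem 2.** Suppose that Assumption 1(i) holds, and fix $T>0$. Whp there exist a vector $u$ and a number $\mu$, depending only on $(\mathcal G,\sigma)$, with
$$\|u\|_2=1,\qquad\|u-\sigma\|_2=o(1),\qquad|\mu-\nu d|\le d/\sqrt{\log d},$$
and with the following property. For all $v\in[-1,1]^n$ and all complex $z$ with $\operatorname{Re}z\ge0$ and $|z|\le T$,
$$\big\|Q_zv-e^{-\mu z}\langle u,v\rangle u\big\|_1\le\exp\Big\{-d\,\Phi(\operatorname{Re}z)+O\big(d/\sqrt{\log d}\big)\Big\}.$$

The exponent is attained for $z\in\mathcal O$ by $v=X(0)/2$; see Lemma 3.

**Remark 3.** Suppose that stubborn agents are added, and that each is linked to all regular agents with equal weights, as in the simulations of [1]. Let $l$ be their total weight on one regular agent. Deviations from the current expected average then evolve as $y$ does, up to a positive scalar factor and with $2m$ replaced by $2m+(2n-1)l$. Theorem 1 holds with this time unit.

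**Remark 4.** As in [1], opinions are averaged over the edge selections. We make no claim about realized opinions, the endpoints of $\mathcal W$, or scaled times $t$ that grow with $n$. For $\theta=0$, we leave open whether $\Pi(t)\to0$ at every fixed $t\in\mathcal O$.

## IV. Proofs

Put $\varepsilon=(\log d)^{-1/2}$ and $p=1/(1-\varepsilon)$. The letters $c,C$ denote positive constants that do not depend on $n$. We write
$$a\lesssim a'\quad\text{if}\quad a\le e^{C\varepsilon d}a' .$$
In particular, every polynomial in $d$ is $\lesssim1$.

We use two standard facts about log-concave laws [14]. First, $\sum_i a_ig_i$ has density at most $C$ whenever $\sum_ia_i^2=1$. Second, $\operatorname{Var}f(g)\le C\,\mathbb E\sum_i(\partial_if(g))^2$ for Lipschitz $f$ (the Poincaré inequality).

### A. Graph Estimates

Generate $\mathcal G$ as $\mathcal G_0\cup\mathcal G_1$. The graph $\mathcal G_0$ contains each pair with probability $\nu d/n$, regardless of labels. Independently, $\mathcal G_1$ contains each pair with equal labels with probability $p_1=2\lambda d/(n-\nu d)$.

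**Lemma 1.** Fix $T\ge1$ and $\delta\in(0,1/4)$. There are constants $C_0,q,c_1>0$, with $e^{c_1d}\le n$, such that the following hold whp.

(a) Let $\pi(\kappa)$ be the fraction of agents with $d_i\le\kappa d$. Then $\pi(\kappa)\lesssim e^{-dI(\kappa)}$ for all $\kappa\ge0$, and $\pi(\kappa)=0$ for $\kappa<\kappa_n-\varepsilon$. For any given sequence $\kappa\in[\kappa_n,1]$ bounded away from $0$ and $1$, $\ \pi(\kappa+\varepsilon)\gtrsim e^{-dI(\kappa)}$.

(b) Let $\mathcal B$ consist of the agents of degree above $C_0d$, their neighbors, and the agents with more than $C_0$ neighbors of degree below $(1-\delta)d$. Then $n^{-1}\sum_{i\in\mathcal B}(d_i+d)^2\le e^{-(2T+4)d}$.

(c) There is a matrix $W$ with $\|W\|_{p\to p}=o(\varepsilon d)$ such that
$$(Lv)_i=d_iv_i-(Wv)_i-\lambda d\langle\sigma,v\rangle\sigma_i\qquad(i\notin\mathcal B,\ v\perp\mathbf 1).$$

(d) The vector $\zeta=L\sigma-\nu d\sigma$ satisfies $\|\zeta\|_{1/\varepsilon}\le d^{2/3}$.

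(e) Every set $S$ with $|S|\le qn/d$ has at least $\sum_{j\in S}(d_j-\delta d)$ neighbors.

(f) Let $\ell=\lfloor c_1d/\log d\rfloor$. For all but $e^{-cd}n$ agents, the ball of radius $\ell+1$ around the agent induces a tree. Moreover, every agent in this ball has degree in $[(1-\delta)d,(1+\delta)d]$ and $\mathcal G_1$-degree at most $(\lambda+\delta)d$.

*Proof.* Condition on labels with $|\langle\mathbf 1,\sigma\rangle|\le n^{-1/3}$. All expected degrees are then $d+o(1)$.

(a) The Chernoff bound gives $\mathbb P\{d_i\le\kappa d\}\le2e^{-dI(\kappa)}$. The upper bound follows from Markov's inequality at each integer value of $\kappa d\le d$. If $\kappa_n\ge\varepsilon$, then $I(\kappa_n-\varepsilon)\ge(\log n)/d+\varepsilon^2/2$, which gives the second claim.

For the third claim, the Poisson approximation gives $\mathbb P\{d_i\le(\kappa+\varepsilon)d\}\ge e^{-dI(\kappa)+c\varepsilon d}$. So the expected number of such agents diverges. Two of these events share one potential edge, and their joint probability is at most $1+O(d/n)$ times the product. Chebyshev's inequality applies.

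(b) Take $C_0$ to be an integer. Chernoff and union bounds give
$$\mathbb P\{i\in\mathcal B\}\le Cd\,e^{-cC_0d}+(2d\,e^{-c\delta^2d})^{C_0}.$$
For large $C_0$, the claim follows from the Cauchy–Schwarz and Markov inequalities.

(c) We use the following case of [11, Theorem 1.1]. Suppose that edges are independent with probabilities at most $D/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/D$ vertices leaves an adjacency matrix $A'$ with $\|A'-\mathbb EA\|_{2\to2}\le C(\sqrt D+\sqrt{D'})$, where $D'$ is the remaining maximum degree.

Delete the edges at agents of degree above $C_0d$, and put $W=A'-\frac dn(\mathbf 1\mathbf 1^T+\lambda\sigma\sigma^T)$. Then $\|W\|_{2\to2}\le C\sqrt d$ and $\|W\|_{1\to1}\le Cd$. The Riesz–Thorin theorem gives $\|W\|_{p\to p}\le Cd^{1-\varepsilon}=o(\varepsilon d)$. The rows of $A$ and $A'$ agree outside $\mathcal B$.

(d) Up to sign and an $o(1)$ term, $\zeta_i$ is twice a centered binomial variable with variance at most $d$. Thus $(\mathbb E|\zeta_i|^{1/\varepsilon})^{\varepsilon}\le C\sqrt{d/\varepsilon}$, and Markov's inequality applies.

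(e) Let $s=|S|$ and $\beta=2ds/n$. The number of neighbors outside $S$ is $\sum_{j\in S}d_j-Z$, where
$$Z=2e(S)+\sum_{i\notin S}(e(i,S)-1)^+$$
and $e(\cdot)$ counts edges. Independence gives $\mathbb E\beta^{-Z/2}\le e^{s/2}(1+\beta^{3/2})^n\le e^{3ds}$. There are at most $(2ed/\beta)^s$ sets of size $s$. So the probability that one of them has $Z>\delta ds$ is at most $(2ed\,e^{3d}\beta^{\delta d/2-1})^s$. For small $q$ this is at most $e^{-ds}$.

(f) Count the paths from a given agent that close a cycle or end at an agent violating a degree bound. The failure probability is at most
$$C\ell^2(2d)^{2\ell+3}/n+(2d)^{\ell+2}e^{-c\delta^2d}.$$
For small $c_1$ this is exponentially small in $d$. Apply Markov's inequality. ∎

### B. Proof of Theorem 2

The idea is that all modes except the community mode are concentrated, even in $\ell^p$, on agents of low degree.

Split the spectrum of $L$ on $\mathbf 1^\perp$ into the intervals $[(\kappa-\varepsilon)d,(\kappa+\varepsilon)d)$ with $\kappa\in\nu+2\varepsilon\mathbb Z$. Let $E_\kappa$ be the corresponding spectral subspaces. Let $u$ be the normalized projection of $\sigma$ onto $E_\nu$, and let $\mu=\langle u,Lu\rangle$. By Lemma 1(d), $\sigma$ is within distance $d^{2/3}/(\varepsilon d)=o(1)$ of $E_\nu$. This gives the stated properties of $u$ and $\mu$.

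Put $U_\kappa=E_\kappa$ for $\kappa\ne\nu$, and $U_\nu=E_\nu\cap\sigma^\perp$. Define
$$K_\kappa=\sup\{\|v\|_p:\ v\in U_\kappa,\ \|v\|_2\le1\}.$$
We claim that every $v$ in this supremum satisfies
$$\|(L-\kappa d)v\|_p+d|\langle\sigma,v\rangle|\le(1+o(1))\varepsilon dK_\kappa.\tag{1}$$

Let $\kappa\ne\nu$. The operator $L-\kappa d$ preserves $U_\kappa$ and has $2$-norm at most $\varepsilon d$ there, so the first term in (1) is at most $\varepsilon dK_\kappa$. Let $B$ be the supremum of $|\langle\sigma,v\rangle|$ over the same vectors. The identity
$$(\nu-\kappa)d\langle\sigma,v\rangle=\langle\sigma,(L-\kappa d)v\rangle-\langle\zeta,v\rangle$$
and Hölder's inequality give $2\varepsilon dB\le\varepsilon dB+d^{2/3}K_\kappa$. This proves (1) in this case.

Let $\kappa=\nu$. Then $\langle\sigma,v\rangle=0$, and the component of $(L-\nu d)v$ along $u$ satisfies
$$|\langle u,Lv\rangle|\le2|\langle\zeta,v\rangle|\le2d^{2/3}K_\nu.\tag{2}$$
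The remaining component lies in $U_\nu$, so (1) holds again.

Now let $S=\mathcal B\cup\{i:d_i\le(\kappa+3\varepsilon)d\}$. By Lemma 1(c) and (1), the restriction of $v$ to the complement of $S$ has $p$-norm at most $K_\kappa/2$. By Hölder's inequality, its restriction to $S$ has $p$-norm at most $(|S|/n)^{1/2-\varepsilon}$. Hence
$$K_\kappa^2\le4(|S|/n)^{1-2\varepsilon}\lesssim e^{-dI(\kappa+3\varepsilon)} .$$
If $0\le\kappa+3\varepsilon<\kappa_n-\varepsilon$, then $d>\log n$, so $\mathcal B$ and $S$ are empty and $K_\kappa=0$. With $t=\operatorname{Re}z$, the definition of $\Phi$ therefore gives
$$K_\kappa^2e^{-\kappa dt}\lesssim e^{-d\Phi(t)}.\tag{3}$$

Let $v\in[-1,1]^n$, and let $v_\kappa$ be its projection onto $U_\kappa$. Since $\|v_\kappa\|_2^2=\langle v,v_\kappa\rangle\le\|v_\kappa\|_p$, we have $\|v_\kappa\|_2\le K_\kappa$. For $\kappa\ne\nu$ it follows that
$$\|e^{-zL}v_\kappa\|_1\lesssim K_\kappa^2e^{-\kappa dt}.$$
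There are $O(1/\varepsilon)$ subspaces with $\kappa\le1$. Those with $\kappa>1$ together contribute $\lesssim e^{-dt}\le e^{-d\Phi(t)}$ in $2$-norm.

It remains to treat $E_\nu=\operatorname{span}(u)\oplus U_\nu$. Let $\tilde L$ be the block-diagonal part of $L$ for this splitting, and put $\Delta=e^{-zL}-e^{-z\tilde L}$. Both $L$ and $\tilde L$ are at least $(\nu-\varepsilon)d$ on $E_\nu$. Duhamel's formula and (2) give
$$\|\Delta\|_{2\to2}\lesssim K_\nu e^{-\nu dt},\qquad|\langle u,\Delta u\rangle|\lesssim K_\nu^2e^{-\nu dt}.$$
For the second bound, apply the formula twice and note that the first-order term vanishes, because $L-\tilde L$ is off-diagonal.

The error on $E_\nu$ is $e^{-z\tilde L}v_\nu+\Delta(\langle u,v\rangle u+v_\nu)$. Its component along $u$ is $\lesssim K_\nu^2e^{-\nu dt}$. Its component in $U_\nu$ has $2$-norm $\lesssim K_\nu e^{-\nu dt}$, and hence $1$-norm $\lesssim K_\nu^2e^{-\nu dt}$. Now (3) completes the proof. ∎

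### C. Proof of Theorem 1(i)

Put $x(z)=Q_zX(0)$. Whp $m\ge n$ and $\|L\|_{1\to1}\le\log^2n$. Expanding the logarithm shows that $\lfloor2mt\rfloor\log(I_n-L/2m)+tL$ has $1\to1$ norm $O((\log n)^4/n)$. Thus, uniformly for bounded $t$,
$$\|y(t)-x(t)\|_1\le n^{-1/2}\|x(t)\|_1.\tag{4}$$
Also, whp,
$$d^{-1}e^{-\theta_nd}\le|\langle u,X(0)\rangle|\le d\,e^{-\theta_nd}.\tag{5}$$
Indeed, $\langle u,g\rangle$ has standard deviation of order $n^{-1/2}$. Chebyshev's inequality gives the upper bound, and also the lower bound when $b\ge\sqrt{d/n}$. For smaller $b$, the lower bound follows from the density bound.

Theorem 2, (4) and (5) show that $y(t)/(e^{-\mu t}\langle u,X(0)\rangle)$ is within $o(1)$ of $\sigma$ in $1$-norm, uniformly on $\mathcal J$. So all but $o(n)$ signs agree. ∎

### D. Typical Opinions Outside the Window

Theorem 2 does not give the converse. Its error term could be carried by a few agents, or could itself be correlated with the labels. This subsection excludes the first possibility, and the next excludes the second.

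Fix a compact interval $\mathcal J\subset\mathcal O$ on which either $\Phi_*'<\nu$ throughout or $\Phi_*'\ge\nu$ throughout. It suffices to treat such intervals. Let $T=2\max\mathcal J+2$. Below, $t=t(n)$ is any sequence in $\mathcal J$, and $\kappa=\Phi'(t)$.

Choose $\delta\in(0,1/4)$ so that, on $\mathcal J$ and for large $n$,
$$7\delta\le\kappa\le1-4\delta,\qquad\text{and also}\quad\kappa\le\nu-5\delta\quad\text{if }\Phi_*'<\nu\text{ on }\mathcal J.$$
Choose $0<\eta\le\min\{\delta/2,c_1/4\}$ so that the closed $2\eta$-neighborhood of $\mathcal J$ lies in $\mathcal O$. Put
$$\gamma=(1-\kappa-3\delta)d,\qquad R=\lceil\varepsilon^4d\rceil,\qquad\Psi(s)=\min\{\Phi(s),\theta_n+\nu s\}.$$
The function $\Psi$ is concave, vanishes at $0$, and equals $\Phi$ on that neighborhood.

Let $N_i(s)=(\sum_jQ_s(i,j)^2)^{1/2}$ and $\mathcal D=[0,T]\cup\{z:\varepsilon\le\operatorname{Re}z\le T,\ |\operatorname{Im}z|\le1\}$. Call an agent $i$ *typical* if it has the property in Lemma 1(f) and, with a fixed large implied constant,
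$$N_i(s)\lesssim e^{-d\Psi(s)}\ \ (0\le s\le T),\qquad|x_i(z)|\lesssim e^{-d\Psi(\operatorname{Re}z)}\ \ (z\in\mathcal D).\tag{6}$$
Throughout, $o$ is a uniformly random agent, independent of everything else.

**Lemma 2.** Whp, $n^{-1}\sum_i\sup_{z\in\mathcal D}|x_i(z)|e^{d\Psi(\operatorname{Re}z)}\lesssim1$, and all but $O(e^{-\varepsilon d}n)$ agents are typical. Whp every agent within distance $R+1$ of $o$ is typical.

*Proof.* Theorem 2 and (5) give $\|x(z)\|_1\lesssim e^{-d\Psi(\operatorname{Re}z)}$. To bound the supremum, use the mean value inequality on discs of radius $1/d$. On $[0,\varepsilon]$, use $|x_i|\le4$.

Next, apply Theorem 2 to a vector of independent random signs. Khintchine's inequality gives
$$\frac1n\sum_iN_i(s)\lesssim e^{-d\Phi(s)}+n^{-1/2}e^{-\nu ds}\lesssim e^{-d\Psi(s)}.$$
Since $N_i$ is nonincreasing, it suffices to check a grid of mesh $1/d$. Markov's inequality now bounds the number of atypical agents.

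Finally, $2R+2\le\ell$. So any agent is within distance $R+1$ of at most $(2d)^{R+2}=e^{o(\varepsilon d)}$ typical agents, which gives the last claim. ∎

We measure an opinion trajectory near time $t$ by the Hilbert norm
$$\|h\|_*^2=\int_{|z|\le\eta}|h(t+z)|^2e^{2\kappa d\operatorname{Re}z-2\delta d|z|}\,d^2z,$$
where $d^2z$ is area measure. Put
$$F_i=\|x_i\|_*,\qquad M=\frac1n\sum_iF_i .$$
Call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $e^{-d\Phi(t)-cd}$ for some $c>0$.

Since $\Phi'$ is $1$-Lipschitz, (6) gives
$$|x_i(t+z)|e^{\kappa d\operatorname{Re}z-\delta d|z|}\lesssim e^{-d\Phi(t)-\delta d|z|/2}\qquad(|z|\le2\eta).\tag{7}$$
Thus enlarging the disc to radius $2\eta$ changes $F_i$ negligibly. A change of variables then yields, for complex $|s|\le\eta$,
$$\|x_i(\cdot-s)\|_*\le e^{\kappa d\operatorname{Re}s+\delta d|s|}(F_i+\mathrm{negl}).\tag{8}$$
Cauchy's formula on the circle $|s|=1/(\delta d)$ gives $\|\dot x_i+\kappa dx_i\|_*\le3\delta dF_i+\mathrm{negl}$. The neighbor sum $Y_i=\sum_{j\sim i}x_j$ equals $d_ix_i+\dot x_i$, so
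$$\big|\,\|Y_i\|_*-|d_i-\kappa d|F_i\,\big|\le3\delta dF_i+\mathrm{negl}.\tag{9}$$
The errors in (8) and (9) are negligible for each typical agent. By Lemma 2 they are also negligible on average over all agents. Finally, the mean value inequality gives, for entire $h$,
$$|h(t)|\le Cd\|h\|_*.\tag{10}$$

**Lemma 3.** Whp, $e^{-d\Phi(t)}\lesssim\|x(t)\|_1\lesssim M\lesssim e^{-d\Phi(t)}$.

*Proof.* Only the first inequality is new. Let $\psi_k$ be Euclidean-orthonormal eigenvectors of $L$ on $\mathbf 1^\perp$, with eigenvalues $\mu_k$. Then
$$2\|x(t)\|_1\ge\langle X(0),Q_tX(0)\rangle=\frac1n\sum_ke^{-t\mu_k}(\psi_k^TX(0))^2 .$$
Given $(\mathcal G,\sigma)$, each square is below $1/d$ with probability $O(d^{-1/2})$. By Markov's inequality, the right side is whp at least $\operatorname{tr}Q_t/(2dn)$.

Jensen's inequality for the vector $e_i-\mathbf 1/n$ gives $Q_t(i,i)\ge\frac12e^{-td_in/(n-1)}$. By Lemma 1(a),
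$$\operatorname{tr}Q_t/n\gtrsim\pi(\kappa+\varepsilon)e^{-\kappa dt}\gtrsim e^{-d\Phi(t)}.\qquad∎$$

The next lemma controls the effect of a local change of the network.

**Lemma 4.** Let $x$ and $x'$ be zero-sum solutions of $\dot x=-Lx$ and $\dot x'=-L'x'$ on two graphs that differ in a set $\mathcal F$ of edges. Let $V_0$ contain the endpoints of these edges, with $|V_0|\lesssim1$. Assume that:

- $x'(0)-x(0)$ is bounded, and is constant outside $V_0$;
- $x_v$ satisfies (6) for every $v\in V_0$;
- all agents of $V_0\cup\{i\}$ are typical in the second graph.

Let $D$ denote distance in the second graph. Then
$$\|x_i'-x_i\|_*\le\sum_{\{v,w\}\in\mathcal F}\big(\gamma^{-1-D(i,v)}+\gamma^{-1-D(i,w)}\big)(\|x_v\|_*+\|x_w\|_*)+\mathrm{negl}.$$
Moreover, $n^{-1}\sum_j\|x_j'-x_j\|_*$ is negligible.

*Proof.* For $\tau=t+z$ with $|z|\le\eta$, Duhamel's formula gives
$$x'(\tau)-x(\tau)=Q'_\tau(x'(0)-x(0))-\int_0^\tau Q_s'(L'-L)x(\tau-s)\,ds.\tag{11}$$
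Integrate along the polygonal path $0\to\eta\to z+2\eta\to\tau$. On this path $\tau-s\in\mathcal D$, and $\operatorname{Re}s\ge\eta$ after the first segment.

*Long times.* Put $a=\operatorname{Re}s$ and $t'=\operatorname{Re}\tau$. For $v\in V_0$, the spectral theorem gives
$$|Q'_s(i,v)|\le N_i'(a/2)N_v'(a/2)\lesssim e^{-2d\Psi(a/2)}.$$
We have $2\Psi(t'/2)\ge\Phi(t')+c$, because $\Phi_*$ is strictly concave near $0$ and $t'\in\mathcal O$. By concavity,
$$2\Psi(a/2)+\Psi(t'-a)\ge\frac a{t'}\,2\Psi(t'/2)+\Big(1-\frac a{t'}\Big)\Psi(t')\ge\Phi(t')+\frac{ca}{t'} .$$
So the last two segments contribute negligibly at $i$. The first term of (11) does too, since $Q_\tau'$ annihilates constants.

*Short times.* The matrix $e^{-sL'}$ is the symmetric transition kernel of a random walk. Let $A_B$ be the adjacency matrix of the ball $B$ of radius $\ell$ around $i$. The walk killed on leaving $B$ has kernel at most $e^{-(1-\delta)ds}e^{sA_B}$, entrywise.

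On the tree $B$, the function $h_r(v)=r^{-D(i,v)}$ satisfies $A_Bh_r\le(r+2d/r)h_r$. With $r=d/2$, this shows that the killed kernel from $i$ to depth $\ell$ is at most $(d/2)^{-\ell}$. Now decompose the remaining paths at their first exit. Each exit vertex has one neighbor in $B$, and the columns of the transition kernel sum to one. Hence, for $0\le s\le\eta$,
$$|Q_s'(i,v)|\le e^{-(1-\delta)ds}e^{sA_B}(i,v)+(d/2)^{-\ell}+1/n,$$
where the first term is zero for $v\notin B$. The last two terms total at most $e^{-c_1d/2}$.

Also, $(\gamma+\delta d-A_B)h_\gamma$ is positive and at least $\gamma e_i$. Thus $(\gamma+\delta d-A_B)^{-1}$ has nonnegative entries, and its $(i,v)$ entry is at most $\gamma^{-1-D(i,v)}$. Therefore
$$\int_0^\eta e^{(\kappa+\delta)ds}|Q_s'(i,v)|\,ds\le\gamma^{-1-D(i,v)}+e^{-c_1d/4}.$$
Together with (8), this proves the first claim.

For the second claim, use $\|Q_s'e_v\|_2=n^{-1/2}N_v'(a)$ and $\Psi(a)+\Psi(t'-a)\ge\Psi(t')$ in (11). This gives $\|x'(\tau)-x(\tau)\|_2\lesssim n^{-1/2}e^{-d\Phi(t')}$, which suffices because $n\ge e^{c_1d}$. ∎

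The $1$-norm decays only through cancellation, and expansion leaves little room for cancellation within a small set. The next proof makes this precise by adapting the $\ell^1$ estimate for expanders in [12].

**Lemma 5.** Let $S$ consist of the $\lfloor qn/d\rfloor$ agents with the largest $F_j$. Whp, $\sum_{j\notin S}F_j\ge cnM$.

*Proof.* By Lemma 1(b) and $\|x(z)\|_2\le2$, the quantity $n^{-1}\sum_{j\in\mathcal B}d_jF_j$ is negligible. Summing (9), with its lower bound used when $d_i<\kappa d$, gives
$$\sum_i\|Y_i\|_*\le\sum_i(d_i-\kappa d+3\delta d)F_i+2\sum_{i:\,d_i<\kappa d}\|Y_i\|_*+n\cdot\mathrm{negl}.$$
The last sum is at most $C_0nM+\sum_{j\in\mathcal B}d_jF_j$. By Lemma 3, the whole right side is therefore at most $\sum_i(d_i-\kappa d+4\delta d)F_i$.

In the other direction,
$$\|Y_i\|_*\ge2\max_{j\in S,\,j\sim i}F_j-\sum_{j\sim i}F_j,$$
where an empty maximum is zero. Apply Lemma 1(e) to each level set $\{j\in S:F_j>a\}$ and integrate over $a$. This gives
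$$\sum_i\|Y_i\|_*\ge2\sum_{j\in S}(d_j-\delta d)F_j-\sum_jd_jF_j .$$
Comparing the two bounds yields $2\sum_{j\notin S}d_jF_j\ge(\kappa-6\delta)dnM$. The claim follows because $d_j\le C_0d$ outside $\mathcal B$. ∎

A leave-one-out argument now passes from a small fraction of the agents to almost all of them.

**Lemma 6.** Whp, $F_o\ge M/d$.

*Proof.* Delete $o$. Let $x^\circ$ be the centered solution on the remaining graph, and set $x_o^\circ=0$. Define $F_j^\circ$ and $M^\circ$ accordingly. The preceding estimates hold for this model of $n-1$ agents, with the same $d$, $\Phi$ and $\Psi$. Given this model and $\sigma_o$, the edges $\{o,w\}$ are independent, with probabilities $p_w\in[\nu d/n,2d/n]$.

By Lemma 2, Lemma 4 applies whp with $(x^\circ,x)$ in place of $(x,x')$ and with $V_0$ consisting of $o$ and its neighbors. It shows that $n^{-1}\sum_j|F_j-F_j^\circ|$ is negligible, so $M^\circ/M\to1$. It also gives
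$$\sum_{i\sim o}\|x_i-x_i^\circ\|_*\le\frac Cd\sum_{w\sim o}F_w^\circ+\mathrm{negl}=O_{\mathbb P}(M).$$
Put $\Sigma=\sum_{w\sim o}x_w^\circ/M^\circ$. By (9),
$$M^\circ\|\Sigma\|_*\le2dF_o+O_{\mathbb P}(M).\tag{12}$$
It suffices to show that $\|\Sigma\|_*\to\infty$ in probability. Let
$$\xi_w=F_w^\circ/M^\circ,\qquad V=\frac dn\sum_w\min\{\xi_w,1\}^2 .$$

*Step 1: $V\to\infty$ in probability.* Otherwise there is a constant $\omega$ such that, along a subsequence, the event $\{V\le\omega\}$ has probability bounded below. On this event, the $\xi_w\le1$ sum to $o(n)$, and at most $\omega n/d$ of the $\xi_w$ exceed one. Apply Lemma 5 to $x^\circ$, with its set $S$. Some $w\notin S$ must have $\xi_w\ge cd$, and hence so does every $w\in S$.

The conditional probabilities that $o$ has no neighbor in $S$, and that it has exactly one, are both bounded below. Fix the edges from $o$ to the complement of $S$. By the triangle inequality, one of these two events forces $\|\Sigma\|_*\ge cd/2$. By (12), the event $\{V\le\omega,\ F_o\ge cM/5\}$ then has probability bounded below.

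However, when $V\le\omega$, the fraction of agents with $F_j\ge cM/5$ is $O(1/d)$, apart from an event of vanishing probability. This is a contradiction, since $o$ is uniform and independent of the vector $(F_j)$.

*Step 2.* Let $(\Gamma_w)$ be a centered Gaussian vector whose covariance is the real part of the Gram matrix of the $x_w^\circ/M^\circ$. Conditionally on the smaller model and $\sigma_o$,
$$\mathbb Ee^{-\|\Sigma\|_*^2/2}=\mathbb E\prod_w(1-p_w+p_we^{\mathrm i\Gamma_w})\le\mathbb E\exp\Big\{-\frac{cd}n\sum_w(1-\cos\Gamma_w)\Big\}.$$
Since $\Gamma_w$ has variance $\xi_w^2$, we have $\mathbb P\{1-\cos\Gamma_w<a^2\min\{\xi_w,1\}^2\}\le Ca$. By Markov's inequality, the right side above is at most $Ca+e^{-ca^2V}$. Taking $a=V^{-1/3}$ completes the proof. ∎

It remains to pass from the trajectory norm to the value at time $t$.

**Lemma 7.** Let $\rho=\varepsilon^6$. Whp, $|x_o(t)|\ge e^{-2\rho d}M$ in each of the following cases.

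(a) $\theta>0$ and $t\in\mathcal J$ is fixed.

(b) $t$ is uniform in $\mathcal J$, independently of everything else.

*Proof.* (a) By Theorem 2 and the argument of Lemma 2, the trajectory $z\mapsto b(Q_z\sigma)_o$ whp has negligible norm. Also, given the graph and $o$, we have $\mathbb E|(Q_zg)_o|^2\le N_o(\operatorname{Re}z)^2$. Lemma 6 and Markov's inequality therefore give, whp,
$$\max_{-\eta\le s\le\eta}N_o(t+s)e^{\kappa ds-\delta d|s|}\ge M/d^2.\tag{13}$$

The function $h(s)=\log N_o(t+s)+\kappa ds+d\Phi(t)$ is convex, by the spectral theorem. By (6), $h(s)\le C\varepsilon d+ds^2/2$. So a maximizer $s_0$ in (13) has $|s_0|=O(\varepsilon)$ and $h(s_0)\ge-C\varepsilon d$. Convexity gives $h(0)\ge2h(s_0)-h(2s_0)\ge-C\varepsilon d$, and then
$$h(s)-h(0)\le\frac{|s|}\eta\Big(C\varepsilon d+\frac{d\eta^2}2\Big)\le\delta d|s| .$$
Thus the maximum in (13) is $N_o(t)$. The density bound gives $|x_o(t)|\ge N_o(t)/d\ge M/d^3$ whp.

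(b) We use a zero-counting argument of Cartan type [15]. Divide $\mathcal J$ into equal intervals of length $r\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Write $t=t_1+s$, where $t_1$ is the midpoint of the interval containing $t$. Lemmas 3 and 6 hold for all deterministic sequences of times, so they hold at both $t$ and $t_1$. Put
$$f(z)=x_o(t_1+z)e^{d\Phi(t_1)+d\Phi'(t_1)z}.$$

By (6), $|f|\lesssim1$ on $|z|\le8r$. Since $r/\varepsilon\to\infty$, (7) and Lemmas 3 and 6 at time $t_1$ give a point $z_0$ with $|z_0|\le r$ and $|f(z_0)|\gtrsim1$. By Jensen's formula, $f$ has $O(\varepsilon d)$ zeros $z_k$ in $|z|<4r$.

Let $f_1=f/\prod_k((z-z_k)/4r)$. This function has no zeros in $|z|<4r$. It satisfies $|f_1|\lesssim1$ there, by the maximum principle on $|z|\le8r$, and $|f_1(z_0)|\gtrsim1$. By Harnack's inequality, $\log|f_1|$ has gradient $O(\varepsilon d/r)=o(d)$ on $|z|\le2r$. Hence, for $|z|\le r$,
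$$\log\frac{|f(s+z)|}{|f(s)|}\le o(d)|z|+\Big(1+\frac{|z|}\rho\Big)\sum_k\log\Big(1+\frac\rho{|s-z_k|}\Big).$$
The mean of the last sum over $s$ is $O(\varepsilon d(\rho/r)\log(r/\rho))=o(\rho d)$. So whp the right side is $o(d)(\rho+|z|)$.

Now use $|\Phi'(t)-\Phi'(t_1)|\le r$ on $|z|\le r$, and use (7) on $|z|>r$. This gives
$$F_o\le e^{\rho d}|x_o(t)|+o(M/d).$$
Lemma 6 completes the proof. ∎

### E. Proof of Theorem 1(ii)

By (4) and Lemmas 3 and 7, $y_o(t)$ and $x_o(t)$ whp have the same sign in both cases of Lemma 7. We may therefore replace $y$ by $x$ in the definition of $\Pi$.

**Case 1: $\Phi_*'<\nu$ on $\mathcal J$.** We reverse the label of $o$ without changing the sign of its opinion. The construction is a finite-graph version of the percolation representation of broadcasting on trees [13].

Let $o'$ be a second independent uniform agent. Let $\mathcal C$ be the ball of radius $R$ around $o$ in $\mathcal G_1$. All its agents have the label $\sigma_o$. Construct a second instance as follows.

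1. Reverse the labels on $\mathcal C$.
2. Delete the $\mathcal G_1$-edges that leave $\mathcal C$.
3. Join each agent at depth $R$ in $\mathcal C$ to each outside agent with label $-\sigma_o$, independently with probability $p_1$.

The graph $\mathcal G_0$ and the noise $g$ are unchanged.

*The two instances are exchangeable up to $o(1)$ in total variation.* Condition on everything except the common label of $\mathcal C$ and the $\mathcal G_1$-edges leaving $\mathcal C$. Let $k$ be the number of agents of $\mathcal C$ at depth less than $R$, and let $n_\pm$ count the outside labels. The common label equals $\pm1$ with probability proportional to $(1-p_1)^{kn_\pm}$. Given this label, the outgoing edges are independent as in step 3. Whp $kp_1|n_+-n_-|=o(1)$, so the label is asymptotically uniform. This proves the claim.

*Lemma 4 applies at $o$ and $o'$.* Let $V_0$ consist of $\mathcal C$ and the endpoints of the deleted and added edges. Whp $|V_0|\le e^{o(\varepsilon d)}$ and $o'\notin\mathcal C$.

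In the first instance, whp all agents of $V_0\cup\{o'\}$ are typical, and all those endpoints are at distance at least $R$ from both $o$ and $o'$. For $\mathcal C$ and the deleted edges, this follows from Lemma 2 and the tree property. For the added edges it follows from a union bound, since each outside agent is selected with probability at most $|\mathcal C|p_1$. By exchangeability, the same statements hold in the second instance.

*The opinions change little.* Any agent is within $\mathcal G_1$-distance $R+1$ of at most $2((\lambda+\delta)d)^{R+1}$ typical agents. Average over $o$ and the added edges, with the first instance fixed. This gives
$$\mathbb E\Big[\mathbb I_{[o\text{ typical}]}\sum_{\{v,w\}\in\mathcal F}(F_v+F_w)\Big]\le Cd^2((\lambda+\delta)d)^RM .$$
Markov's inequality, Lemma 4 and (10) show that whp, for $i\in\{o,o'\}$,
$$|x_i'(t)-x_i(t)|\le Cd^3\Big(\frac{\lambda+\delta}{1-\kappa-3\delta}\Big)^RM+\mathrm{negl}\le e^{-cR}M .$$
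The last step uses $1-\kappa-3\delta\ge\lambda+2\delta$.

Take $t$ as in either case of Lemma 7. Since $\rho d=o(R)$, whp the signs of the opinions at $o$ and $o'$ are the same in the two instances. The label of $o$ is reversed and that of $o'$ is not. Hence
$$\mathbb E\,\Pi(t)^2=\mathbb E\{\sigma_o\sigma_{o'}\operatorname{sgn}x_o(t)\operatorname{sgn}x_{o'}(t)\}$$
equals its own negative up to $o(1)$, and so tends to zero. Case (b) of Lemma 7 gives the integral statement, and case (a) gives the statement for fixed $t$.

**Case 2: $\Phi_*'\ge\nu$ on $\mathcal J$.** Fix $t\in\mathcal J$. Since $t\in\mathcal O$,
$$I(\kappa)=\Phi(t)-\kappa t\le\Phi(t)-\nu t+o(1)\le\theta_n-c\le\frac{\log n}{2d}-c.\tag{14}$$
In particular $\theta>0$, and $\kappa=e^{-t}>\kappa_n$. Therefore
$$2\Phi(t)-\Phi(2t)\le(1-\kappa)^2\le2I(\kappa).$$
Theorem 2 and (14) now give, on an event that depends only on $(\mathcal G,\sigma)$ and for all $v\in[-1,1]^n$,
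$$\|Q_tv\|_2^2=\langle v,Q_{2t}v\rangle\lesssim e^{-d\Phi(2t)}+e^{-2\nu dt}\le2n\,e^{-2d\Phi(t)-cd}.\tag{15}$$

Let $a=e^{-d\Phi(t)-c'd}$ for a small $c'>0$. Let $\chi$ be a smooth odd function with $|\chi|\le1$, $|\chi'|\le1$ and $\chi=1$ on $[2,\infty)$. Put
$$Z=\frac1n\sum_i\sigma_i\,\chi\big((Q_tg)_i/a\big).$$
By Lemmas 3 and 7(a), whp $|x_o(t)|\ge3a$. By Theorem 2, whp $|b(Q_t\sigma)_o|\le a$. Thus $\Pi(t)-|Z|\to0$ in probability.

Given $(\mathcal G,\sigma)$, the variable $Z$ has mean zero, because $g$ is symmetric. The Poincaré inequality and (15) give
$$\operatorname{Var}Z\le\frac C{na^2}\sup_{v\in[-1,1]^n}\|Q_tv\|_2^2\lesssim e^{-(c-2c')d}.$$
So $\Pi(t)\to0$ in probability for every $t\in\mathcal J$. Bounded convergence gives the integral statement. ∎

## V. Numerical Example

Let links within communities be three times as likely as links between them, so that $\lambda=1/2$ and $I(\nu)\approx0.153$. The table gives the limiting window $\mathcal W$ for mean degree $\alpha\log n$. The entries are computed from the formula in Section III and are not simulation results.

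| $\alpha$ | Constant bias | No bias |
|---|---|---|
| 2 | $(0,\ 1.59)$ | empty |
| 4 | $(0,\ 2.13)$ | $(0.37,\ 1.06)$ |
| 6 | $(0,\ 8.96)$ | $(0.21,\ 4.48)$ |
| 8 | $(0,\ \infty)$ | $(0.15,\ \infty)$ |

All four networks are connected whp, and the averaged graph predicts an unbounded window in every entry. On the sampled graph, a window for unbiased opinions appears at $\alpha\approx3.26$, and the windows become unbounded at $\alpha\approx6.52$.
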